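# Fixed Point and Strong Convergence Theorems for Uniformly Lipschitzian Mappings with Nearly Pseudo-Contractive Iterates in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every $L\ge1$ there are $\varepsilon>0$ and $\Lambda<\infty$ with the following property. Let a commutative semigroup of $L$-Lipschitzian mappings act on a closed convex subset of a Hilbert space and satisfy the pseudo-contractive inequality with constant $1+\varepsilon$. If one orbit is bounded, then there is a common fixed point, and the distance from any point to the common fixed point set is at most $\Lambda$ times the supremum of its displacements. The constant $L$ is arbitrary, whereas the Lipschitz condition alone suffices only for $L<\pi/2$. We apply this to the split equality fixed point problem for uniformly Lipschitzian asymptotically pseudo-contractive mappings. Under an interior point condition and with suitably chosen powers, an Ishikawa-type scheme converges strongly at a linear rate, without semi-compactness or projections.

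**Keywords:** Uniformly Lipschitzian mappings; asymptotically pseudo-contractive mappings; error bound; split equality fixed point problems; strong convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [2] asks for a point of one convex set that a linear operator sends into another. Moudafi [9] gave it a symmetric fixed point form. Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $T,S$ be self-mappings of $H_1,H_2$. The split equality fixed point problem (SEFPP) is to

$$\text{find } x\in F(T),\ y\in F(S)\ \text{ with } Ax=By. \tag{1.1}$$

We write $\Omega$ for its solution set.

In 2015, Chang et al. [3] treated (1.1) by a gradient step followed by an Ishikawa step, and needed semi-compactness for strong convergence. In 2018, Niu et al. [10] used shrinking projections instead, and worked with the powers of mappings satisfying

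$$\|T^nx-T^ny\|\le L\|x-y\|, \tag{1.2}$$

$$\|T^nx-T^ny\|^2\le l_n\|x-y\|^2+\|(I-T^n)x-(I-T^n)y\|^2, \tag{1.3}$$

where $l_n\ge1$. Condition (1.2) says that $T$ is *uniformly $L$-Lipschitzian*. Condition (1.3) with $l_n\to1$ defines Schu's *asymptotically pseudo-contractive* mappings [12]. In [10], (1.3) is required only for $y\in F(T)$, while the existence of fixed points, demiclosedness and $\sum(l_n-1)<\infty$ are assumed. This leaves the basic question of when (1.2) and (1.3) force a fixed point to exist.

For (1.2) alone, on bounded closed convex sets, the question goes back to Goebel and Kirk [5]. In 1975, Lifschitz [6] proved existence for $L<\sqrt2$. In 2026, Ma [7] reached $L<\pi/2$, also for amenable semigroups and with an error bound. Baillon's example [1] shows that $\pi/2$ cannot be improved.

For arbitrary $L$, Zhou [15] obtained a fixed point in 2009 under three further assumptions: (1.3) holds with $l_n\to1$, the domain is bounded, and $\sup_x\|T^{n+1}x-T^nx\|\to0$.

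We show that the threshold for $l_n$ lies strictly above $1$ for every $L$. If $\limsup l_n<1+\varepsilon(L)$, then one bounded orbit forces a fixed point, with no asymptotic regularity, and

$$d(x,F(T))\le\Lambda(L)\limsup_{n\to\infty}\|T^nx-x\|. \tag{1.4}$$

The same constants serve for all commutative semigroups (Theorem 3.1). The fixed point sets need not be convex. For the SEFPP, (1.4) replaces semi-compactness when the constraint $Ax=By$ is regular (Theorem 3.4). We use (1.3) for all pairs $x,y$, so these results complement [7] and [10] and do not contain them.

The proof has two main parts. First, any two members of a pseudo-contractive semigroup have a common approximate fixed point whose accuracy is far better than the reciprocal of its distance from the starting point. Second, these points can be averaged into one that serves the whole semigroup. We borrow orbit barycenters from Takahashi [13], the space of mean-square functions from Ma [7], and the use of ultraproducts for asymptotic conditions from Wiśnicki [14]. The averages over progressions and subset sums are modelled on pairwise independent sampling, as in [4].

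## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $L\ge1$. The metric projection onto a nonempty closed convex set $W$ is nonexpansive, and for $y\in W$,

$$\langle x-P_Wx,\,y-P_Wx\rangle\le0,\qquad \|y-P_Wx\|^2\le\|x-y\|^2-\|x-P_Wx\|^2. \tag{2.1}$$

Let $\Gamma$ be a commutative semigroup, written additively, with a neutral element $0$ adjoined if necessary. We fix an invariant mean $M$ on $\Gamma$, that is, a positive, normalized, translation invariant linear functional on the bounded real functions. For a bounded function $a$ with values in a Hilbert space, $M_na(n)$ is defined weakly and lies in the closed convex hull of the values of $a$.

**Definition 2.1.** Let $l\ge1$. A family of mappings $T_g:C\to C$, $g\in\Gamma$, with $T_0=I$ and $T_{g+h}=T_gT_h$ is an *$(L,l)$-semigroup* if every $T_g$ is $L$-Lipschitzian and, with $D_g=I-T_g$,

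$$\|T_gx-T_gy\|^2\le l\|x-y\|^2+\|D_gx-D_gy\|^2,\qquad x,y\in C.$$

The last inequality is equivalent to

$$\langle D_gx-D_gy,\,x-y\rangle\ge-\tfrac{l-1}{2}\|x-y\|^2. \tag{2.2}$$

Thus $l=1$ means that every $D_g$ is monotone. This class of semigroups is preserved by translations and dilations of $C$.

We write $F$ for the common fixed point set and put $\rho(x)=\sup_g\|D_gx\|$. Since $D_g$ is $2L$-Lipschitzian and the mappings commute,

$$\rho(y)\le\rho(x)+2L\|x-y\|,\qquad \|D_gT_hx\|\le L\|D_gx\|. \tag{2.3}$$

The first lemma is a quantitative form of Minty's argument [8].

**Lemma 2.2.** Let $V:C\to C$ be $L$-Lipschitzian, $D=I-V$, $w\in C$ and $y=w-\frac1{4L}Dw$. Then $y\in C$ and $\|Dw\|^2\le8L\langle Dy,w-y\rangle$.

**Proof.** The point $y$ lies between $w$ and $Vw$. Also $\|Dy-Dw\|\le\frac12\|Dw\|$, so $\langle Dy,Dw\rangle\ge\frac12\|Dw\|^2$. ∎

**Lemma 2.3.** For an $(L,1)$-semigroup, let $\rho(x)<\infty$, $b=M_nT_nx$ and $g\in\Gamma$. Then:

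1. $F(T_g)$ is closed and convex, and for $w\in C$ and $s>0$ there is $y\in C$ with $y+sD_gy=w$;
2. $\|b-x\|\le\rho(x)$, and $\langle D_gy,b-y\rangle\le L^2\|D_gx\|^2$ for all $y\in C$;
3. if $C'\subset C$ is nonempty, closed, convex and invariant under the semigroup, then $\rho(P_{C'}b)\le4L^2\rho(x)$.

**Proof.** (1) By monotonicity and Lemma 2.2,

$$F(T_g)=\{w\in C:\langle D_gy,w-y\rangle\le0\text{ for all }y\in C\}.$$

The operator $I+sD_g$ is Lipschitzian and strongly monotone. Hence $y\mapsto y-h(y+sD_gy-w)$ is a strict contraction for small $h>0$. It maps $C$ into $C$, because its value is a convex combination of $y$, $T_gy$ and $w$. Its fixed point solves the equation.

(2) The first claim is clear. Put $x_n=T_nx$. Monotonicity gives

$$\langle D_gy,x_n-y\rangle\le\langle x_n-x_{n+g},x_n-y\rangle=\tfrac12\big(\|x_n-y\|^2-\|x_{n+g}-y\|^2+\|D_gx_n\|^2\big).$$

Apply $M_n$ and use (2.3).

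(3) Put $p=P_{C'}b$ and $y=p-\frac1{4L}D_gp\in C'$. Since $T_gy\in C'$, (2.1) gives

$$\langle D_gy,p-b\rangle\le\langle y-p,p-b\rangle=\tfrac1{4L}\langle D_gp,b-p\rangle.$$

Adding $\langle D_gy,b-y\rangle$ and using (2) twice, we get $\langle D_gy,p-y\rangle\le2L^2\rho(x)^2$. Lemma 2.2 yields $\|D_gp\|^2\le16L^3\rho(x)^2$. ∎

The next lemma reduces two displacements at once. The important feature is that the coefficient of $\rho(x)$ does not depend on the gain $\lambda$.

**Lemma 2.4.** For $\lambda\ge1$ there is $r=r(L,\lambda)\in(0,1]$ with the following property. For an $(L,1)$-semigroup, let $m,n\in\Gamma$, $\delta>0$ and $\rho(x)<\infty$, and suppose that $\|D_nx\|\le\delta$ and $\|D_mx\|\le r\delta$. Then some $x'\in C$ satisfies

$$\|D_nx'\|\le\delta/\lambda,\qquad \|D_mx'\|\le r\delta/\lambda,\qquad \|x'-x\|\le\rho(x)+4L^2\lambda\delta.$$

**Proof.** After a dilation, $\delta=1$. Set

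$$s=4L^2\lambda^2,\quad d=2L^2\lambda,\quad \sigma=\frac1{12sL^2\lambda},\quad \beta=\frac{12L^2d}{\sigma},\quad N=\Big\lceil\frac{d^2}{\sigma^2}\Big\rceil,\quad r=\frac{\sigma}{3d\lambda\beta^N}.$$

Let $b$ be as in Lemma 2.3, and choose $q\in C$ with $q+sD_nq=b$. Lemma 2.3(2) gives $s\|D_nq\|^2\le L^2$, so

$$\|D_nq\|\le\frac1{2\lambda},\qquad \|q-b\|\le d. \tag{2.4}$$

We look for $x'$ near $q$. For $0\le i\le N$ put $\gamma_i=\beta^ir^2$ and

$$W_i=\{w\in C:\ \langle D_my,w-y\rangle\le\gamma_i(d+\|y-b\|)\text{ for all }y\in C\}.$$

These sets are closed, convex and increasing, and they contain $b$ by Lemma 2.3(2). Hence $w_i=P_{W_i}q$ is within distance $d$ of both $q$ and $b$.

Choose $y_i\in C$ with $y_i+t_iD_my_i=w_i$, where $t_i=\sigma^2/(3d\gamma_i)$. For $u=\|y_i-w_i\|$, the definition of $W_i$ gives $u^2\le\frac{\sigma^2}{3d}(2d+u)$. Since $\sigma\le d$ and $u^2/(2d+u)$ is increasing, $u\le\sigma$. Thus

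$$\|y_i-w_i\|\le\sigma,\qquad \|D_my_i\|\le3d\gamma_i/\sigma. \tag{2.5}$$

Moreover,

$$\|T_ny_i-b\|\le L\|y_i-q\|+\|D_nq\|+\|q-b\|\le4Ld.$$

By monotonicity, (2.3) and (2.5), every $y\in C$ satisfies

$$\langle D_my,T_ny_i-y\rangle\le\|D_mT_ny_i\|\,\|T_ny_i-y\|\le\frac{3Ld\gamma_i}{\sigma}\cdot4L(d+\|y-b\|).$$

Therefore $T_ny_i\in W_{i+1}$ for $i<N$.

By (2.1), $\sum_{i<N}\|w_i-w_{i+1}\|^2\le\|q-w_0\|^2\le d^2$. Fix $i<N$ with $\|w_i-w_{i+1}\|\le\sigma$, and put $w=w_{i+1}$ and $h=q-w$. We use, in turn, $b\in W_{i+1}$, the monotonicity of $D_n$, and $T_ny_i\in W_{i+1}$:

$$\begin{aligned}\|h\|^2&\le\langle h,q-b\rangle=-s\langle h,D_nq\rangle\le s\langle h,T_nw-w\rangle\\&\le s\langle h,T_nw-T_ny_i\rangle\le2sL\sigma\|h\|.\end{aligned}$$

Hence $x'=y_{i+1}$ satisfies $\|x'-q\|\le3sL\sigma$. By (2.4) and (2.5),

$$\|D_nx'\|\le\frac1{2\lambda}+6sL^2\sigma=\frac1\lambda,\qquad \|D_mx'\|\le\frac{3d\beta^Nr^2}{\sigma}=\frac r\lambda.$$

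Finally, $\|x'-x\|\le\sigma+d+\|b-x\|\le2d+\rho(x)$. ∎

**Lemma 2.5.** For each $L$ there are arbitrarily large integers $R$ with the following property. For every $(L,1)$-semigroup with $0\in C$ and $\rho(0)\le1$, and all $m,n\in\Gamma$, some $p\in C$ satisfies

$$\|p\|\le R,\qquad \|D_mp\|\le R^{-44},\qquad \|D_np\|\le R^{-44}.$$

**Proof.** Take $\lambda=(3L)^{45}$ and $\delta_i=\lambda^{-i}/r$. Starting from $x_0=0$, Lemma 2.4 gives points $x_i$ with $\|D_nx_i\|\le\delta_i$ and $\|D_mx_i\|\le r\delta_i$. By (2.3),

$$\|x_{i+1}\|\le3L\|x_i\|+c,\qquad c=1+4L^2\lambda/r.$$

So $\|x_i\|\le R_i:=\lceil c(3L)^i\rceil$. Since $\delta_iR_i^{44}\to0$, all sufficiently large $R_i$ have the property. ∎

We now set up the averaging argument. Consider an $(L,1)$-semigroup with $0\in C$ and $\rho(0)\le1$. Let $\mathcal H$ be the Hilbert space obtained from the bounded functions $a:\Gamma\to H$, with the form $M_n\langle a(n),a'(n)\rangle$, by factoring out null functions and completing. We identify $H$ with the constant functions. Let $\mathcal C\subset\mathcal H$ be the closure of the set of bounded $C$-valued functions.

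The shifts $(U_ga)(n)=a(n+g)$ are commuting linear isometries that preserve $\mathcal C$. Let $E$ be the orthogonal projection onto their common fixed space. The vector $M_gU_ga$ is invariant and has the same inner products with invariant vectors as $a$. Hence

$$Ea=M_gU_ga,\qquad E\mathcal C\subset\mathcal C,\qquad EU_g=EU_g^*=E. \tag{2.6}$$

For $R\ge1$ and $\eta\ge0$, let $\mathcal V(R,\eta)$ be the closed convex hull of all vectors $U_g^*p$, where $g\in\Gamma$ and $p:\Gamma\to C$ satisfy

$$\|p(n)\|\le R,\qquad \|D_{n+g}\,p(n)\|\le\eta\qquad\text{for all }n\in\Gamma.$$

**Lemma 2.6.** If some $v\in\mathcal V(R,\eta)$ satisfies $\|v-Ev\|\le\tau$, then there is $z\in C$ with

$$\|z\|\le R,\qquad \rho(z)^4\le10^5L^6R^3(\eta+\tau).$$

**Proof.** The formula $(\mathbf Ta)(n)=T_na(n)$ extends to an $L$-Lipschitzian self-mapping of $\mathcal C$. Put $\mathbf D=I-\mathbf T$, so that $\|\mathbf Da\|\le1+2L\|a\|$. For $g,p$ as above and a bounded function $y:\Gamma\to C$, monotonicity gives

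$$\langle\mathbf Dy,U_g^*p-y\rangle=M_n\langle D_{n+g}\,y(n+g),\,p(n)-y(n+g)\rangle\le\eta(R+\|y\|).$$

By convexity and continuity, $\langle\mathbf Dy,v-y\rangle\le\eta(R+\|y\|)$ for all $y\in\mathcal C$.

By (2.6), $w=Ev$ belongs to $\mathcal C$ and $\|w\|\le R$. For $y=w-\frac1{4L}\mathbf Dw$ we have $\|y\|\le2R$ and $\|\mathbf Dy\|\le5LR$. Lemma 2.2, applied in $\mathcal H$, gives

$$\|\mathbf Dw\|^2\le8L(3R\eta+5LR\tau)\le40L^2R(\eta+\tau). \tag{2.7}$$

Let $T_k$, $k\in\Gamma$, act pointwise on $\mathcal C$. Then $U_k\mathbf T=T_k\mathbf TU_k$. Since $U_kw=w$,

$$\|D_kw\|\le\|U_kw-U_k\mathbf Tw\|+\|T_k\mathbf Tw-T_kw\|\le2L\|\mathbf Dw\|.$$

Let $z$ be the orthogonal projection of $w$ onto the constants. This projection sends a bounded function to its mean, so $z\in C$ and $\|z\|\le R$. The constant $y=z-\frac1{4L}D_kz$ has norm at most $2R$. Since $D_k$ is monotone on $\mathcal C$,

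$$\langle D_ky,z-y\rangle=\langle D_ky,w-y\rangle\le3R\|D_kw\|.$$

Lemma 2.2 now gives $\|D_kz\|^2\le48L^2R\|\mathbf Dw\|$ for every $k$. Square this and use (2.7). ∎

## 3 Main Results

**Theorem 3.1.** For every $L\ge1$ there are $\varepsilon=\varepsilon(L)>0$ and $\Lambda=\Lambda(L)\ge1$ with the following property. If an $(L,1+\varepsilon)$-semigroup on a nonempty closed convex subset $C$ of a real Hilbert space has a bounded orbit, then its common fixed point set $F$ is nonempty and

$$d(x,F)\le\Lambda\sup_{g\in\Gamma}\|T_gx-x\|,\qquad x\in C.$$

**Proof.** By (2.3), $\rho$ is finite and continuous. It suffices to find $R$, depending only on $L$, such that

$$0\in C,\ \rho(0)\le1\quad\Longrightarrow\quad\text{some }z\in C\text{ has }\|z\|\le R,\ \rho(z)\le\tfrac12. \tag{3.1}$$

Indeed, after translations and dilations, (3.1) produces points $z_0=x,z_1,z_2,\dots$ with

$$\rho(z_i)\le2^{-i}\rho(x),\qquad \|z_{i+1}-z_i\|\le2^{-i}R\rho(x).$$

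Their limit is a common fixed point within distance $2R\rho(x)$ of $x$. We establish (3.1) in three steps, assuming $0\in C$ and $\rho(0)\le1$ throughout.

**Step 1.** We prove (3.1) for $(L,1)$-semigroups with $\Gamma=\{0,1,2,\dots\}$.

Take $R\ge2$ from Lemma 2.5, and put $N=R^{20}$ and $J=N^2$. Let $p_m(n)$ be the point that the lemma provides for the pair $m,n$. For $0\le j<J$,

$$\|D_{n+jm}\,p_m(n)\|\le\|D_np_m(n)\|+jL\|D_mp_m(n)\|\le LR^{-4}.$$

Thus, with $X_m=J^{-1}\sum_{j<J}U_{jm}$, we have $X_m^*p_m\in\mathcal V(R,LR^{-4})$.

Let $\mathcal G$ be the set of positive integers with no prime factor at most $N$. Since $(1-1/k)^2\ge(k-2)/k$, its density is at least

$$\frac12\prod_{3\le k\le N,\ k\text{ odd}}\Big(1-\frac1k\Big)\ge\frac1{2\sqrt N}.$$

Write $\operatorname{Av}_k$ for the average over $m\in\mathcal G\cap[1,k]$, and put $\Phi(\alpha)=|J^{-1}\sum_{j<J}e^{2\pi ij\alpha}|^2$. We claim that

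$$\limsup_{k\to\infty}\operatorname{Av}_k\Phi(m\alpha)\le\frac2{\sqrt N},\qquad 0<\alpha<1. \tag{3.2}$$

If $\alpha$ is rational with reduced denominator at most $N$, then $m\alpha$ is at distance at least $1/N$ from $\mathbb Z$ for $m\in\mathcal G$. Hence $\Phi(m\alpha)\le(N/2J)^2$, and (3.2) holds. For any other $\alpha$, the averages of $\Phi(m\alpha)$ over all $m\le k$ converge to

$$J^{-2}\,\#\{(j,j'):0\le j,j'<J,\ (j-j')\alpha\in\mathbb Z\}\le1/N.$$

As $\Phi\ge0$, division by the density of $\mathcal G$ gives (3.2).

For this $\Gamma$ the isometry $U_1$ is onto, hence unitary. Let $E\varphi=0$. The spectral measure $\nu$ of $\varphi$ for the complexification of $U_1$, viewed on $[0,1)$, has no atom at $0$, and $\|X_m\varphi\|^2=\int\Phi(m\alpha)\,d\nu(\alpha)$. By (3.2) and Fatou's lemma for bounded functions,

$$\limsup_{k\to\infty}\operatorname{Av}_k\|X_m\varphi\|^2\le2R^{-10}\|\varphi\|^2.$$

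Let $v\in\mathcal V(R,LR^{-4})$ be a weak cluster point of $\operatorname{Av}_kX_m^*p_m$. Since $\|p_m\|\le R$, the Cauchy–Schwarz inequality gives $|\langle v,\varphi\rangle|\le2R^{-4}\|\varphi\|$ whenever $E\varphi=0$. Hence $\|v-Ev\|\le2R^{-4}$. Lemma 2.6 provides $z$ with $\|z\|\le R$ and

$$\rho(z)^4\le10^5L^6(L+2)/R.$$

For large $R$ this proves (3.1). Denote the resulting constant $2R$ by $\Lambda_0$.

**Step 2.** We prove (3.1) for all $(L,1)$-semigroups.

Let $b=M_nT_n0$. For a finite set $\Sigma\subset\Gamma$ put $F_\Sigma=\bigcap_{g\in\Sigma}F(T_g)$, with $F_\emptyset=C$. This set is closed and convex by Lemma 2.3(1), and invariant by commutativity. If it is nonempty, then $\rho(P_{F_\Sigma}b)\le4L^2$ by Lemma 2.3(3).

Apply Step 1 to the powers of $T_g$ on $F_\Sigma$. It gives a point of $F_{\Sigma\cup\{g\}}$ within distance $4L^2\Lambda_0$ of $P_{F_\Sigma}b$. By induction, every $F_\Sigma$ is nonempty and

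$$d(b,F_\Sigma)\le4L^2\Lambda_0|\Sigma|.$$

Fix an integer $k\ge1$ and put $R=1+4L^2\Lambda_0(k+1)$. For $\mathbf g=(g_1,\dots,g_k)$ and $n\in\Gamma$, choose a common fixed point $p_{\mathbf g}(n)$ of $T_{g_1},\dots,T_{g_k},T_n$ of norm at most $R$. The operator

$$Y_{\mathbf g}=\prod_{i=1}^k\frac{I+U_{g_i}}2$$

is the average of $U_g$ over the subset sums $g$ of $\mathbf g$. For each such sum, $D_{n+g}\,p_{\mathbf g}(n)=0$. Therefore

$$v=M_{g_1}\cdots M_{g_k}Y_{\mathbf g}^*p_{\mathbf g}\in\mathcal V(R,0).$$

If $E\psi=0$, then (2.6) gives $EU_g\psi=0$ and $M_g\|\frac12(\psi+U_g\psi)\|^2=\frac12\|\psi\|^2$. Using this $k$ times, we obtain

$$M_{g_1}\cdots M_{g_k}\|Y_{\mathbf g}\varphi\|^2=2^{-k}\|\varphi\|^2\qquad\text{whenever }E\varphi=0.$$

As in Step 1, $\|v-Ev\|\le2^{-k/2}R$. Lemma 2.6 provides $z$ with $\|z\|\le R$ and

$$\rho(z)^4\le10^5L^6R^4\,2^{-k/2}.$$

Since $R$ grows linearly in $k$, a large $k$ depending only on $L$ gives (3.1). Denote the resulting constant $2R$ by $\Lambda_1$.

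**Step 3.** We prove (3.1), with $R=\Lambda_1+1$, for all $(L,1+\varepsilon)$-semigroups and some $\varepsilon>0$.

Suppose that no $\varepsilon$ works. For each $k\ge1$ there is then an $(L,1+1/k)$-semigroup, indexed by $\Gamma_k$ and acting on a subset $C_k\ni0$ of a Hilbert space $H^{(k)}$, such that

$$\rho_k(0)\le1,\qquad \rho_k(z)>\tfrac12\quad\text{for all }z\in C_k\text{ with }\|z\|\le\Lambda_1+1.$$

Form the Hilbert space ultraproduct of the $H^{(k)}$ along a free ultrafilter $\mathcal U$. Let $\widetilde C$ consist of the classes of bounded sequences with $x_k\in C_k$. This set is convex. It is closed because it is the fixed point set of the nonexpansive mapping induced by $(P_{C_k})$.

The commutative semigroup $\prod_k\Gamma_k$ acts coordinatewise on $\widetilde C$. The action is well defined by the common Lipschitz bound and $\rho_k(0)\le1$. Passing to the limit in (2.2) shows that it is an $(L,1)$-semigroup with $\rho(0)\le1$.

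By Step 2 it has a common fixed point $p$ with $\|p\|\le\Lambda_1$. Represent $p$ by points $p_k\in C_k$. For $\mathcal U$-almost all $k$ we have $\|p_k\|\le\Lambda_1+1$, so some $g_k\in\Gamma_k$ moves $p_k$ by more than $\frac12$. The element $(g_k)$ then moves $p$ by at least $\frac12$, which is a contradiction. ∎

**Corollary 3.2.** Let $T:C\to C$ satisfy (1.2) and (1.3) for all $x,y\in C$ and $n\ge1$, with $\limsup l_n<1+\varepsilon(L)$. Then $T$ has a fixed point if and only if it has a bounded orbit, and in that case (1.4) holds for all $x\in C$. In particular, this applies to every uniformly Lipschitzian asymptotically pseudo-contractive mapping.

**Proof.** Suppose that an orbit is bounded. For large $n_0$, the family $\{I\}\cup\{T^n:n\ge n_0\}$ is an $(L,1+\varepsilon)$-semigroup. Its common fixed point set is $F(T)$, because $T^np=T^{n+1}p=p$ implies $Tp=p$. Apply Theorem 3.1 and let $n_0\to\infty$. The converse is trivial. ∎

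**Remark 3.3.** Corollary 3.2 covers mappings outside both earlier classes. For $L\ge2$ and $0<a<\min\{1,\varepsilon(L)\}$, consider

$$T(s,x,y)=(\max\{s,-Ls\},\ x,\ a|x|)\qquad\text{on }\mathbb R^3.$$

Every power equals $T$, has Lipschitz constant $L>\pi/2$, and satisfies (1.3) with $l_n=1+a$. The set $F(T)$ is not convex, so $T$ is not asymptotically pseudo-contractive (see the proof of Corollary 3.5).

Some bound on $l_n$ is necessary. Baillon's fixed-point-free mapping [1] satisfies (1.2) with $L=\pi/2$, and hence (1.3) with $l_n=\pi-1$. Thus $\varepsilon(L)<\pi-2$ for $L\ge\pi/2$. Step 3 gives no numerical value for $\varepsilon(L)$, and we do not know whether it can be chosen independently of $L$.

We return to the SEFPP. Put $t=1/(8L)$ and, following [10], define

$$K_i=(1-t)I+tT^i\big((1-t)I+tT^i\big),\qquad G_i=(1-t)I+tS^i\big((1-t)I+tS^i\big).$$

**Theorem 3.4.** Let $T:H_1\to H_1$ and $S:H_2\to H_2$ satisfy the hypotheses of Corollary 3.2 with the same $L$ and $\{l_n\}$, and let $\Omega\ne\emptyset$. Let $0<\theta<1$, and let $\gamma>0$ satisfy $\gamma(\|A\|^2+\|B\|^2)\le1$. From any $(x_1,y_1)$, define

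$$\begin{aligned}u_n&=x_n-\gamma A^*(Ax_n-By_n),&\qquad x_{n+1}&=K_{i_n}u_n,\\ v_n&=y_n+\gamma B^*(Ax_n-By_n),&\qquad y_{n+1}&=G_{j_n}v_n.\end{aligned} \tag{3.3}$$

Suppose that, for some $\kappa\ge1$ and all $n$:

1. $\|T^{i_n}u_n-u_n\|\ge\theta\limsup_i\|T^iu_n-u_n\|$, and likewise for $S$, $j_n$, $v_n$;
2. $d((u_n,v_n),\Omega)^2\le\kappa\big(d(u_n,F(T))^2+d(v_n,F(S))^2+\|Au_n-Bv_n\|^2\big)$;
3. $\max\{l_{i_n},l_{j_n}\}\le1+\mu/2$, where $c=t^2\theta^2/(2\Lambda^2)$ and $\mu=\min\{\gamma,c\}/\kappa$.

Then $w_n=(x_n,y_n)$ converges strongly to some $w^*\in\Omega$. With $q=(1+\mu/4)^{-1/2}$,

$$\|w_n-w^*\|\le\frac{3q^{n-1}}{1-q}\,d(w_1,\Omega).$$

**Proof.** The argument has two steps.

**Step 1.** We estimate the Ishikawa step. This is the computation of [10, Lemma 2.4], with its negative term retained.

Let $V=T^i$, $l=l_i\le2$, $p\in F(T)$ and $y=(1-t)x+tVx$. Expanding the squared norms of the convex combinations and using (1.2) and (1.3), we have

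$$\begin{aligned}\|y-p\|^2&\le(1+t(l-1))\|x-p\|^2+t^2\|x-Vx\|^2,\\ \|y-Vy\|^2&\le(1-t)\|x-Vy\|^2-t(1-t-t^2L^2)\|x-Vx\|^2,\\ \|K_ix-p\|^2&\le(1-t)\|x-p\|^2+t\big(l\|y-p\|^2+\|y-Vy\|^2\big)-t(1-t)\|x-Vy\|^2.\end{aligned}$$

Substitute the first two inequalities into the third. Since $t(1+tl)\le1$ and $1-t-tl-t^2L^2\ge\frac12$,

$$\|K_ix-p\|^2\le l\|x-p\|^2-\tfrac{t^2}2\|x-T^ix\|^2.$$

The same holds for $G_i$.

Put $w_n'=(u_n,v_n)$ and $f_n=d(w_n',F(T)\times F(S))$. Condition 1 and (1.4) give, for $\omega\in\Omega$,

$$\|w_{n+1}-\omega\|^2\le\max\{l_{i_n},l_{j_n}\}\|w_n'-\omega\|^2-cf_n^2. \tag{3.4}$$

**Step 2.** We show that the distance to $\Omega$ decreases geometrically.

Let $Q(x,y)=Ax-By$. Then $w_n'=w_n-\gamma Q^*Qw_n$ and $\gamma\|Q\|^2\le1$. Hence $\|Qw_n'\|\le\|Qw_n\|$, and for $\omega\in\Omega$,

$$\|w_n'-\omega\|^2\le\|w_n-\omega\|^2-\gamma\|Qw_n'\|^2. \tag{3.5}$$

Write $d_n=d(w_n,\Omega)$ and $e_n=d(w_n',\Omega)$. Take infima over $\omega$ in (3.4) and (3.5). Conditions 2 and 3 give

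$$d_{n+1}^2\le d_n^2+\tfrac\mu2e_n^2-\gamma\|Qw_n'\|^2-cf_n^2\le d_n^2-\tfrac\mu2e_n^2.$$

Since $d_{n+1}^2\le2e_n^2$ by (3.4), it follows that $d_{n+1}\le qd_n$.

Also $\|w_{n+1}-\omega\|\le\sqrt2\,\|w_n-\omega\|$ for every $\omega\in\Omega$, so $\|w_{n+1}-w_n\|\le3d_n$. Summing these bounds and using that $\Omega$ is closed finishes the proof. ∎

Condition 2 holds automatically in the following two cases.

**Corollary 3.5.** Let the parameters be as in Theorem 3.4.

(a) Let $T:H_1\to H_1$ have a bounded orbit and satisfy (1.2) and (1.3), with $\sup_{n\ge n_0}l_n<1+\min\{\varepsilon(L),c/2\}$. If the exponents $i_n\ge n_0$ satisfy condition 1 with $u_n=x_n$, then $x_{n+1}=K_{i_n}x_n$ converges strongly, at a linear rate, to a fixed point of $T$.

(b) Let $T$ and $S$ be uniformly $L$-Lipschitzian and asymptotically pseudo-contractive, and suppose that

$$0\in\operatorname{int}\big(A(F(T))-B(F(S))\big).$$

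If the exponents satisfy condition 1 and $\sum_n(l_{i_n}+l_{j_n}-2)<\infty$, then (3.3) converges strongly, at a linear rate, to a solution of (1.1).

**Proof.** (a) By Corollary 3.2, $F(T)\ne\emptyset$. Apply Theorem 3.4 with $A=B=0$, $S=I$ and $\gamma=\kappa=1$.

(b) We first check that $F(T)$ is convex. Let $w$ be a convex combination of two fixed points. The points $a_n=w-\frac1{4L}(w-T^nw)$ are bounded. Applying (2.2) to $a_n$ and each of the two fixed points gives

$$\limsup_{n\to\infty}\langle a_n-T^na_n,w-a_n\rangle\le0.$$

By Lemma 2.2, $T^nw\to w$, so $Tw=w$. The same applies to $S$, and thus $Z=F(T)\times F(S)$ is closed and convex.

We use the Robinson–Ursescu theorem [11] in this form: if $Z$ is closed and convex, $Q$ is a bounded linear operator between Banach spaces, and $0\in\operatorname{int}Q(Z)$, then $Q(Z_0)$ contains a closed ball about $0$ of some radius $a>0$ for a bounded set $Z_0\subset Z$.

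Given $w\in H_1\times H_2$, put $z=P_Zw$ and $e=\|Qz\|$. If $e=0$, then $z\in\Omega$. Otherwise choose $z'\in Z_0$ with $Qz'=-aQz/e$. Then $(az+ez')/(a+e)\in\Omega$, so

$$d(w,\Omega)\le d(w,Z)+\frac{\|z-z'\|}{a}\big(\|Qw\|+\|Q\|\,d(w,Z)\big).$$

Thus the inequality in condition 2 holds on each bounded set, with some $\kappa$.

Inequalities (3.4) and (3.5) hold as soon as $l_{i_n},l_{j_n}\le2$, and their proofs do not use condition 2. Together with the summability assumption, they show that $\{w_n'\}$ is bounded. Hence conditions 2 and 3 hold for all large $n$, and Theorem 3.4 applies to a tail of the sequence. ∎

**Remark 3.6.** At each step, condition 1 holds for infinitely many exponents, so the choices required in Corollary 3.5 are always possible. The condition involves the tail of an orbit, and we do not claim that it can be verified with finitely many evaluations.

For $\theta=1/(4L)$, however, it holds on a set of exponents of lower density at least $\frac12$. To see this, choose $k$ with $\|T^kx-x\|\ge\frac12\limsup_i\|T^ix-x\|$. Since

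$$\|T^kx-x\|\le L\|T^ix-x\|+\|T^{i+k}x-x\|,$$

at least one of $i$ and $i+k$ satisfies the condition at $x$, for every $i$.
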